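# On the Depth Needed for Universal Representation by Spiking Neural Networks under Timing Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hundrieser, Tuchel, Kong and Schmidt-Hieber showed that feedforward spiking neural networks (SNNs) of depth $O(\log m)$ exactly represent several classes of spike train functions with horizon $m$. We determine how far this depth can be reduced for leaky neurons with memory coefficient $h\in(0,\infty)$ when the interarrival times of the input vary in a fixed interval $[\delta,\Delta]$ with $0<\delta<\Delta$. At any fixed depth $L$ above an absolute constant, and for large $m$, selecting the $m$-th input spike takes $m^{\Theta(\Delta/(hL^2))}$ neurons. Selecting every $m$-th spike, for $m$ a power of two, takes $\exp(m^{\Theta(1/L)})$ neurons. For large $m$, the known neuron counts are attained at depth $\Theta(1+\sqrt{\Delta/h})$ for finite and Markovian functions, and at depth $\Theta(\log m/\log\log m)$ for functions whose period $m$ is a power of two. Both orders are optimal, already for one input. The lower bounds allow arbitrary real weights and arbitrarily small jitter $\Delta-\delta>0$.

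**Keywords:** Spiking Neural Networks, Expressivity, Size-Depth Trade-offs, Timing Jitter

## 1. Introduction

A spiking neuron stores information about its past in a membrane potential. The potential leaks at a fixed rate in physical time, so its value mixes two things: how many spikes have arrived, and when they arrived. A network whose answer should depend only on the order of the input spikes has to separate the two.

Hundrieser, Tuchel, Kong and Schmidt-Hieber (2025), cited below as [HTKS], prove that feedforward SNNs can do this. Their universal representation theorems cover functions supported on the first $m$ input spikes, functions of period $m=4^q$, and functions of the last $m$ spikes. All three constructions rest on a clock that halves a spike train repeatedly, and so they use order $\log m$ layers.

Less is established there about the need for this depth. One hidden layer fails on a particular train of three spikes, while it suffices for a known train with nearly equal gaps [HTKS, Propositions B.1 and B.2]. The lower bounds on network size come from counting and do not identify a hard function.

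We study the regime between exactly regular and completely arbitrary timing, in which each gap between input spikes may be anywhere in a fixed interval. The question is how many neurons are needed at a given depth.

### 1.1 Contributions: Size versus Depth

Let $h\in(0,\infty)$, let the gaps range over $[\delta,\Delta]$ with $0<\delta<\Delta$, and put $\lambda=\Delta/h$. These parameters are fixed and $m$ is large. In the first two items, $L$ is a fixed depth above an absolute constant.

- **A Polynomial Trade-off for Finite Functions:** Selecting the $m$-th input spike takes $m^{\Theta(\lambda/L^2)}$ neurons, with absolute constants in the exponent (Theorem 3.1).
- **An Exponential Lower Bound for the Clock:** If $m$ is a power of two, selecting every $m$-th spike takes $\exp(m^{\Theta(1/L)})$ neurons (Theorem 3.2). A chain of $\log m$ neurons computes the same function.
- **Optimal Depth for Universal Representation:** The neuron counts of [HTKS] hold at depth $O(1+\sqrt\lambda)$ for finite and Markovian functions. They hold at depth $O(\log m/\log\log m)$ for periods that are powers of two (Theorem 3.3). Neither order can be lowered at any fixed polynomial size (Theorem 3.4).

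Finite and periodic functions obey identical bounds in [HTKS, Theorem 3.3]. At bounded depth they are exponentially far apart.

### 1.2 Related Work

The closest work is [HTKS]. We use its model, its Boolean and `ODD/EVEN` modules, its unfolding of the potential, and its reduction of Markovian functions to a memory module.

Hitron and Parter (2019) show that a timer of length $m$ takes $\Theta(\log m)$ deterministic neurons, and Wang and Lynch (2019) construct related counters. Their networks are recurrent and consist of memoryless gates, so they involve neither leak nor feedforward depth. Knorozova and Ronca (2023) and Nowak et al. (2026) use algebraic automata theory to study which languages layered recurrent models can recognize at all. Dold and Petersen (2026) use neurons that fire at every $k$-th spike to compare single-spike and multi-spike networks. We know of no earlier size-depth trade-off for the model considered here.

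Theorem 3.2 has the same form as Håstad's (1986) bound for parity in AND/OR circuits. Its cause is different: the input is read as a stream, and our bounds imply nothing for Boolean threshold circuits.

Several tools are borrowed. Lemma A.1 is a weak form of a lemma of Goemans, reported by Radzik (1992). Counting by residues is classical in circuit complexity (Beame et al., 1986), and least common multiples of cycle lengths are familiar from unary automata (Chrobak, 1986). The labellings in Appendix B are analogous to colourings used for symmetry breaking (Cole and Vishkin, 1986). Lemma B.4 is a spiking version of multi-stage analog-to-digital conversion.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, $\log=\log_2$, and $\ln$ for the natural logarithm. Put $Q_K=\operatorname{lcm}(1,\dots,K)$. Then
$$Q_K\le 3^K\quad\text{for all }K,\qquad Q_K\ge 2^K\quad\text{for }K\ge7 \tag{1.1}$$
by Hanson (1972) and Nair (1982). Constants in depth bounds are absolute. Other constants, including the threshold in "sufficiently large $m$", may depend on $\delta/h$ and $\Delta/h$ unless they are called absolute.

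## 2. Spiking Neural Networks with Jittered Inputs

### 2.1 Neuronal Spiking Model

Let $\tau_1<\tau_2<\cdots$ be the times at which at least one of the $d$ input neurons spikes. We call the index $t$ a *step*. In the model of [HTKS, Section 2], neurons can spike only at these times. Each neuron is therefore described by a binary *signal* $y(1),y(2),\dots$, and we set $y(t)=0$ for $t\le0$.

Put $\beta_1=0$ and $\beta_t=e^{-(\tau_t-\tau_{t-1})/h}$ for $t\ge2$. A neuron with real weights $w_i$ and presynaptic signals $y_i$ receives the *current* $c_t=\sum_iw_iy_i(t)$. Starting from $v_0=0$, it evolves by
$$z_t=\beta_tv_{t-1}+c_t,\qquad v_t=\begin{cases}z_t,&0<z_t\le1,\\0,&\text{otherwise},\end{cases}$$
and it spikes at step $t$ exactly when $z_t>1$. This is equation (2.1) of [HTKS], written step by step.

A step with $v_t=0$, including step $0$, is a *reset*. Let $a_t=e^{\tau_t/h}$ and $a_0=0$. If none of the steps $s,\dots,t-1$ is a reset, then
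$$a_tz_t=a_{s-1}v_{s-1}+\sum_{j=s}^tc_ja_j. \tag{2.1}$$

A feedforward SNN of *depth* $L$ has an input layer and $L$ further layers, each reading the preceding one. Neuron counts include all layers, and weight counts refer to non-zero weights.

### 2.2 Admissible Inputs and Function Classes

Throughout, $0<h<\infty$, $0<\delta<\Delta<\infty$ and $\lambda=\Delta/h$.

**Definition 2.1.** A finite or infinite input is *admissible* if $\tau_t-\tau_{t-1}\in[\delta,\Delta]$ for all steps $t\ge2$. An SNN *represents* $F$ if it agrees with $F$ on all admissible inputs. The least number of neurons in an SNN of depth $L$ representing $F$ is denoted by $N_L(F)\in\mathbb N\cup\{\infty\}$.

For $S\subseteq\mathbb N$, let $F_S$ be the single-input function that keeps the spikes $\tau_t$ with $t\in S$. We use the classes of [HTKS, Definitions 3.2 and 3.5].

- $\mathbb F_{\rm fin}(m,r)$ consists of the $F_S$ with $S\subseteq[m]$ and $|S|\le r$.
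- $\mathbb F_{\rm per}(m,r)$ consists of the $F_S$ with $S=S_0+\{0,m,2m,\dots\}$, where $S_0\subseteq[m]$ and $|S_0|\le r$.
- $\mathbb F_{\rm mm}(d,m,r)$ is the class of $r$-sparse $m$-Markovian functions of $d$ inputs.

We need two facts about the last class, both immediate from its definition. The output at step $t$ is determined by the input pattern on the last $\min(t,m)$ steps, and at most $r$ such patterns produce a spike. Also, $F_{\{m,m+1,\dots\}}\in\mathbb F_{\rm mm}(1,m,1)$.

Our two main examples are
$$\mathtt{SPIKE}_m=F_{\{m\}}\in\mathbb F_{\rm fin}(m,1),\qquad \mathtt{TICK}_m=F_{\{m,2m,\dots\}}\in\mathbb F_{\rm per}(m,1).$$
The second is the last output of the $\mathtt{CLOCK}_m$ module of [HTKS].

## 3. Size-Depth Trade-offs

In the following statements, $C$ and $L_0$ are absolute constants, and $A$ depends only on $\delta/h$ and $\Delta/h$.

### 3.1 Counting Input Spikes

**Theorem 3.1 (Selecting one spike).**

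(i) For all $L,m\in\mathbb N$,
$$N_L(\mathtt{SPIKE}_m)\ge A^{-1}\big(e^{-9L}m\big)^{\lambda/(212L^2)}.$$

(ii) For each $L\ge L_0$ and all $m$ sufficiently large in terms of $L$,
$$N_L(\mathtt{SPIKE}_m)\le m^{C\lambda/L^2}.$$

**Theorem 3.2 (Selecting every $m$-th spike).** Let $m$ be a power of two.

(i) For all $L\in\mathbb N$,
$$N_L(\mathtt{TICK}_m)\ge A^{-1}\exp\Big(\frac{\lambda\,(m^{1/(L+1)}-6)}{192L}\Big).$$

(ii) For each $L\ge L_0$ and all $m$ sufficiently large in terms of $L$,
$$N_L(\mathtt{TICK}_m)\le\exp(m^{C/L}).$$

Three comments help to interpret these bounds.

1. **Depth is used twice.** With $L$ layers of $n$ neurons, a gap can be measured to precision $n^{-\Theta(L)}$. This lets a single neuron count modulo any number up to $K\asymp L\log(n)/\lambda$. Parallel neurons then count modulo $Q_K=e^{\Theta(K)}$, and order $L$ such stages can be stacked. The network reaches $m$ once $KL\gtrsim\log m$, which gives the exponent $\lambda/L^2$. The power of two in $Q_K$ is at most $K$, which is why $\mathtt{TICK}_m$ is much harder.

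2. **Some jitter is needed for the lower bounds.** If all gaps equal one known value, a single neuron with a suitable weight computes $\mathtt{TICK}_m$. Composing it with the bounded-size $\mathtt{SPIKE}_1$ module of [HTKS] gives $\mathtt{SPIKE}_m$.

3. **Bounded gaps are needed for the upper bounds.** The proof gives an absolute $A$ when $\delta=h$ and $\Delta\ge2h$. Letting $\Delta\to\infty$ in Theorem 3.1(i) shows that a network computing $\mathtt{SPIKE}_m$ on all spike trains has $L\ge(\ln m)/9$.

### 3.2 Universal Representation at Optimal Depth

**Theorem 3.3 (Universal representation on admissible inputs).** For all sufficiently large $m$ and all $d,r\ge1$, every function in the following classes is represented by an SNN with the stated resources.

(i) $\mathbb F_{\rm fin}(m,r)$: depth $O(1+\sqrt\lambda)$, with $O(\sqrt m)$ neurons and $O(\sqrt m+r)$ weights.

(ii) $\mathbb F_{\rm mm}(d,m,r)$: depth $O(1+\sqrt\lambda)$, with $O(dm^2+r)$ neurons.

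(iii) $\mathbb F_{\rm per}(m,r)$, for $m$ a power of two: depth $O(\log m/\log\log m)$, with $O(\sqrt m)$ neurons and $O(\sqrt m+r)$ weights.

These neuron and weight counts are the ones that [HTKS, Theorems 3.3 and 3.6] obtain at depth $O(\log m)$ for unrestricted inputs.

**Theorem 3.4 (Lower bound for the depth).** Let $a>0$, and let $m$ be sufficiently large in terms of $a$. Consider SNNs of depth $L$ with at most $m^a$ neurons.

(i) If they represent all of $\mathbb F_{\rm fin}(m,1)$, or all of $\mathbb F_{\rm mm}(1,m,1)$, then $L\ge\frac1{15}\sqrt{\lambda/a}$.

(ii) If $m$ is a power of two and they represent all of $\mathbb F_{\rm per}(m,1)$, then $L\ge\log m/(3\log\log m)$.

We have not optimized $C$ or $L_0$, and the exponents are determined only up to absolute factors. The constructions use exact real weights, the strict firing threshold, and the assumption $\delta>0$.

## 4. Proofs for Main Results

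After rescaling time we assume $h=1$, so that $\lambda=\Delta$. Put $\kappa=1-e^{-\delta}$. The theorems follow from two complementary propositions, which are proved in Appendices A and B.

**Proposition 4.1 (Forced periodicity).** There is $A=A(\delta,\Delta)\ge2$ with the following property. Consider a single-input SNN of depth $L$ with $n$ neurons, and put
$$K=2+\Big\lceil\frac{96L\ln(An)}{\lambda}\Big\rceil,\qquad P=(2Q_K)^{L+1}.$$
On some infinite admissible input, the output signal satisfies $y(t+P)=y(t)$ for all $t>2P$.

**Proposition 4.2 (Shallow counter).** There are an absolute constant $C_0\ge1$ and a constant $b=b(\delta,\Delta)$ with the following property. Let $K$ be sufficiently large, let $J\in\mathbb N$, and let $Q\ge2$ divide $Q_K$. Then some single-input SNN of depth at most $C_0J$, with at most
$$J^b\,2^{4\lambda K/J}\exp\big((\log K)^b\big)$$
neurons, outputs the binary digits of $t\bmod Q^J$ and the flag $\mathbb 1(t\ge Q^J)$ at every step $t$ of every admissible input.

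### 4.1 Proofs of the Lower Bounds

*Proof of Theorem 3.1(i).* The output of $\mathtt{SPIKE}_m$ differs at steps $m$ and $m+P$. Proposition 4.1 therefore gives $m\le2P$. By (1.1),
$$\ln m\le(L+2)\ln2+(L+1)K\ln3\le9L+\frac{212L^2\ln(An)}{\lambda}.$$
Solving for $n$ proves the claim. ∎

*Proof of Theorem 3.2(i).* Every eventual period of the output of $\mathtt{TICK}_m$ is a multiple of $m$, so $m$ divides $P$. The largest power of two dividing $Q_K$ is at most $K$. Hence
$$m\le(2K)^{L+1}. \tag{4.1}$$
Now insert $K\le3+96L\ln(An)/\lambda$. ∎

*Proof of Theorem 3.4.* Only finitely many $L$ satisfy $L<\frac1{15}\sqrt{\lambda/a}$. For each of them, the exponent in Theorem 3.1(i) exceeds $a$. This settles $\mathbb F_{\rm fin}(m,1)$. The output of $F_{\{m,m+1,\dots\}}$ differs at steps $m-1$ and $m-1+P$, so the same bound holds for it with $m-1$ in place of $m$.

For (ii) we may assume $L\le\log m$. Then $K=O(\log^2m)$, with a constant that also depends on $a$. By (4.1), $L+1\ge\log m/(2\log\log m+O(1))$. ∎

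### 4.2 Proofs of the Upper Bounds

A neuron whose currents are even integers is reset at every step and spikes exactly when $c_t\ge2$. The union of the inputs provides the constant signal $1$, which serves as a bias. Thus one neuron simulates any threshold gate with integer weights, and we call such a neuron a *gate*. Signals can be forwarded through additional layers by gates.

*Proof of Theorems 3.1(ii) and 3.2(ii).* Let $L\ge L_0:=C_0+1$ and $J=\lfloor(L-1)/C_0\rfloor$. Then $J\ge L/(4C_0)$.

For $\mathtt{SPIKE}_m$, apply Proposition 4.2 with
$$K=\lceil\log(2m)/J\rceil,\qquad Q=Q_K. \tag{4.2}$$
Then $Q^J\ge2m$, and the counter has at most $m^{4\lambda/J^2+o(1)}$ neurons. One further gate checks that the counter shows $m$ and the flag is zero.

For $\mathtt{TICK}_m$, take $K=Q=2^{\lceil(\log m)/J\rceil}\le2m^{1/J}$. Then $m$ divides $Q^J$, and the counter has $\exp(O(m^{1/J}))$ neurons. One further gate checks that its lowest $\log m$ bits vanish. ∎

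*Proof of Theorem 3.3.* We first record a lookup construction. Suppose a number is given by $k$ bits, where $2^k\le2m$, and we want to test membership in a set $S$ with $|S|\le r$.

Split the bits into four nearly equal groups and decode each group by AND gates. Pairwise ANDs then give an indicator for each value of the upper half and each value of the lower half. For each upper value, take the OR of the lower values that complete it to an element of $S$, and AND the result with the upper indicator. A final OR decides membership. This uses $O(1)$ layers, $O(\sqrt m)$ neurons and $O(\sqrt m+r)$ weights.

(i) Use (4.2) with $J=\lceil5\sqrt\lambda\rceil$. For large $m$ the counter has at most $m^{1/5}$ neurons, and hence at most $m^{2/5}$ weights. Choose $M=2^k\in(m,2m]$. Apply the lookup to the lowest $k$ bits, and require that the other bits and the flag vanish.

(ii) Drive the same counter by the union of the inputs, and put $N=Q^J\ge M$. With $x=t\bmod N$, assign to step $t$ the label
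$$\big(x\bmod M,\ \mathbb 1(x\ge M\lfloor N/M\rfloor)\big).$$
There are at most $4m$ labels, and steps with equal labels are at least $M>m$ apart. By Lemma B.2, the last $m$ values of all inputs can be computed with $O(1)$ further layers and $O(dm^2)$ neurons. It remains to use one AND gate for each of the at most $r$ accepted patterns, followed by an OR gate.

(iii) Let $K=Q$ be the largest power of two not exceeding $\log m$, and let $J=\lceil\log m/\log K\rceil$. The counter has depth $O(\log m/\log\log m)$ and $m^{o(1)}$ neurons. Its lowest $\log m$ bits encode $t\bmod m$, and we apply the lookup to them. ∎

## Appendix A. Proof of the Forced Periodicity Bound

We restrict the input times one layer at a time. At each layer, the range of every spike time that is still free shrinks by a factor polynomial in $n$. This factor must not depend on the period reached so far, and we achieve that with the Lovász local lemma.

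### A.1 Boxes and Tests

Let $g=(\delta+\Delta)/2\ge\lambda/2$ and parametrize inputs by $a_j=e^{gj}x_j$. Set
$$D=16n^2(1+2/g),\qquad\Gamma=(An)^{16},\qquad R=5DL\log\Gamma.$$
Since $L\le n$, we have $nDR^4=O(n^{15}\log^4\Gamma)$. We can therefore fix $A=A(\delta,\Delta)\ge2$ such that, for all $n$,
$$\Gamma\ge\max\{305\,nDR^4,\ 2/\kappa,\ 2/(\Delta-\delta)\}. \tag{A.1}$$
Every $x\in[1,1+1/\Gamma]^{\mathbb N}$ gives an admissible input, and only such $x$ are considered below. With $k=K-1$, the definition of $K$ gives $gk>3L\ln\Gamma$, and hence
$$e^{-gk}<\Gamma^{-(L+2)}. \tag{A.2}$$

A *$(q,p,\eta)$-box* is a set
$$\{x:\ x_j=\xi_j\text{ for }j\le q,\quad \xi_j\le x_j\le\xi_j+\eta\text{ for }j>q\},$$
where $\xi_{j+p}=\xi_j$ for $j>q$. A layer is *locked* on this box if, on the steps $t>q$, each of its signals is $p$-periodic and is the same for all $x$ in the box.

**Lemma A.1 (Few orders of magnitude).** For $w\in\mathbb R^n$, the numbers $|\langle w,y\rangle|$ with $y\in\{0,1\}^n$ meet at most $8n^2$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$.

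*Proof.* Take every second occupied interval, starting with the lowest. This gives $y_1,\dots,y_N$ with $|\langle w,y_{i+1}\rangle|\ge2|\langle w,y_i\rangle|>0$, and at most $2N$ intervals are occupied. The $2^N$ subset sums of the numbers $\langle w,y_i\rangle$ are distinct. So the subset sums of the vectors $y_i$ are distinct elements of $\{0,\dots,N\}^n$. Thus $N\le n\log(N+1)\le2n\sqrt N$, that is, $N\le4n^2$. ∎

For the next two lemmas, suppose that layer $\ell<L$ is locked on a $(q,p,\eta)$-box $\mathcal B$, where $p\ge K$ and $\eta=\Gamma^{-\ell-1}$. Put
$$\varepsilon=\eta/\Gamma\ge\Gamma^{-L-1}.$$

Consider a neuron in layer $\ell+1$. Its currents $c_j$ for $j>q$ are $p$-periodic and do not depend on $x\in\mathcal B$. Extend this periodic sequence to all $j\in\mathbb Z$. For $s\le t$ and $\theta\in\{0,1\}$, define the *test*
$$\Phi_{s,t,\theta}(x)=\sum_{j=s}^{t-1}c_je^{gj}x_j+(c_t-\theta)e^{gt}x_t.$$
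Write $\|\Phi\|$ for the largest absolute value of a coefficient of $\Phi$. If $s>q$ and none of $s,\dots,t-1$ is a reset, then (2.1) reads
$$a_t(z_t-\theta)=a_{s-1}v_{s-1}+\Phi_{s,t,\theta}(x). \tag{A.3}$$

Each term of a test is indexed by a pair $(j,\theta)\in\mathbb Z\times\{0,1\}$ and has *magnitude* $|c_j-\theta|e^{gj}$. The neuron has fewer than $n$ inputs, so Lemma A.1 applies to its weight vector extended by the entry $-1$.

Fix $\theta$ and a dyadic interval for $|c_j-\theta|$. A magnitude in $[u,2u]$ then confines $e^{gj}$ to an interval whose endpoints have ratio $4$, which leaves at most $1+2/g$ values of $j$. Hence, for every $u>0$, at most $D$ pairs have magnitude in $[u,2u]$. This has two consequences:

- **(M1)** The magnitudes that are at most $u$ sum to at most $2Du$.
- **(M2)** At most $D\lceil2\log(1/\varepsilon)\rceil\le R$ pairs have magnitude in $[\varepsilon u,u/\varepsilon]$.

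### A.2 Keeping All Tests Away from Zero

We use the symmetric Lovász local lemma (Alon and Spencer, 2016, Corollary 5.1.2). Suppose that each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $\nu-1$ of the others. If $e\pi\nu\le1$, then with positive probability none of the events occurs.

**Lemma A.2.** There is a $(q,2p,\varepsilon)$-box $\mathcal B'\subseteq\mathcal B$ such that every test $\Phi=\Phi_{s,t,\theta}$ with $s>q$, of every neuron in layer $\ell+1$, has the following properties. Its sign is constant on $\mathcal B'$ and equals the sign of $\Phi_{s+2p,t+2p,\theta}$. Moreover, $|\Phi(x)|\ge\varepsilon\|\Phi\|$ on $\mathcal B'$.

*Proof.* Tests that vanish identically satisfy the claim, so we ignore them. The *core* $\Phi^\circ$ of a test consists of its terms of magnitude at least $\varepsilon\|\Phi\|$.

Extend $(\xi_j)_{j>q}$ periodically to $\mathbb Z$. Choose a random $2p$-periodic sequence $\xi'$ whose $2p$ entries are independent, with $\xi'_j$ uniform on $[\xi_j,\xi_j+\eta/2]$. To each core associate the bad event
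$$|\Phi^\circ(\xi')|\le7D\varepsilon\|\Phi\|.$$
The event depends only on the core, since $\|\Phi^\circ\|=\|\Phi\|$. A shift of all indices by $2p$ multiplies both sides by $e^{2gp}$, so we keep one event for each class of shifts.

*Step 1: Dependencies.* By (M2), a core has at most $R$ terms. For a given neuron, a core is determined by its first term, its last term and one largest term. Indeed, the terms strictly between the first and the last are exactly the pairs $(j,0)$ in that range with magnitude at least $\varepsilon\|\Phi\|$.

If a core contains a given term of magnitude $u$, then these three terms have magnitudes in $[\varepsilon u,u/\varepsilon]$. So at most $R^3$ cores of this neuron contain a given term, and at most $2R^3$ involve a given index $j$. Each of the $2p$ random variables therefore occurs in at most $2nR^3$ events. Thus there are finitely many events, and we may take $\nu=2nR^4$.

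*Step 2: Probabilities.* Let $j$ be the index of a largest term of $\Phi_{s,t,\theta}$. If $j+p<t$, the term at $j+p$ would be larger. Hence $j+2p>t$, and the random variable $\xi'_j$ can recur only at the indices $j-2p,j-4p,\dots$

If it does recur, then $j-p\in[s,t)$, so $|c_j|e^{g(j-p)}\le\|\Phi\|$. By (A.2) and $p\ge k$, we have $e^{-gp}\le1/3$. The recurring terms thus have total magnitude at most
$$\|\Phi\|\,(e^{-gp}+e^{-3gp}+\cdots)\le\|\Phi\|/2.$$
So the total coefficient of $\xi'_j$ in $\Phi^\circ(\xi')$ has absolute value at least $\|\Phi\|/2$. Conditioning on the other variables bounds the probability of the bad event by
$$\pi=\frac{14D\varepsilon\|\Phi\|}{(\|\Phi\|/2)(\eta/2)}=\frac{56D}{\Gamma}.$$

*Step 3: The new box.* By (A.1), $e\pi\nu\le1$. Fix $\xi'$ avoiding all bad events. Define $\mathcal B'$ by keeping the first $q$ coordinates of $\mathcal B$ and requiring $x_j\in[\xi'_j,\xi'_j+\varepsilon]$ for $j>q$. Since $\varepsilon\le\eta/2$, we have $\mathcal B'\subseteq\mathcal B$.

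Let $x\in\mathcal B'$ and $s>q$. By (M1) and $\xi'_j\le2$,
$$|\Phi(x)-\Phi^\circ(\xi')|\le|\Phi(x)-\Phi(\xi')|+|\Phi(\xi')-\Phi^\circ(\xi')|\le2D\varepsilon\|\Phi\|+4D\varepsilon\|\Phi\|.$$
Hence $\Phi(x)$ has the sign of $\Phi^\circ(\xi')$, which is invariant under shifts by $2p$. Also $|\Phi(x)|\ge D\varepsilon\|\Phi\|\ge\varepsilon\|\Phi\|$. ∎

### A.3 Locking the Next Layer

**Lemma A.3.** Layer $\ell+1$ is locked on a $(q+2pQ_K,\ 2pQ_K,\ \varepsilon)$-box contained in $\mathcal B'$.

*Proof.* Obtain the box from $\mathcal B'$ by fixing $x_j=\xi'_j$ for $q<j\le q+2pQ_K$. Consider one neuron of layer $\ell+1$. Since $\beta_tv_{t-1}\le1-\kappa$, it can spike only when $c_t>\kappa$. If no step $t>q$ satisfies this, the neuron is silent after step $q$ and there is nothing to prove.

Otherwise choose $t_0\in(q+k,q+k+p]$ with $c_{t_0}>\kappa$, and put $t_i=t_0+2pi$. Define the *age* $\alpha_i\in\{0,\dots,k\}$ as the distance from $t_i$ to the last reset at or before $t_i$, truncated at $k$. We claim that $\alpha_i$ determines the positions, relative to $t_i$, of all later spikes and resets, by a rule that does not depend on $i$ or $x$.

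Put $s=t_i-\alpha_i+1>q$. Let $t>t_i$ be a step with no reset strictly between $t_i$ and $t$. Then (A.3) applies. If $\alpha_i<k$, then $v_{s-1}=0$. If $\alpha_i=k$, then $\Phi_{s,t,\theta}$ has the coefficient $c_{t_i}e^{gt_i}$. In that case (A.1), (A.2) and Lemma A.2 give
$$0\le a_{s-1}v_{s-1}\le2e^{g(t_i-k)}<\varepsilon\kappa e^{gt_i}\le\varepsilon\|\Phi_{s,t,\theta}\|\le|\Phi_{s,t,\theta}(x)|.$$
In both cases, $z_t-\theta$ has the sign of $\Phi_{s,t,\theta}(x)$ for $\theta=0,1$. These signs determine the next reset, if there is one, and whether it is a spike. After a reset at step $t'$, the signs of the tests $\Phi_{t'+1,t,\theta}$ determine the following reset in the same way. By Lemma A.2, all these signs are independent of $x$ and invariant under shifts by $2p$. This proves the claim.

In particular, $\alpha_{i+1}=\psi(\alpha_i)$ for a fixed map $\psi$ of a set with $K$ elements. (If no reset occurs in $(t_i,t_{i+1}]$, then $\alpha_{i+1}=k$.) The initial age $\alpha_0$ does not depend on $x$, because all coordinates up to $t_0$ are fixed.

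From $i=K-1$ onwards, the sequence $(\alpha_i)$ has a period of at most $K$, and this period divides $Q_K$. So the signal is independent of $x$ and $2pQ_K$-periodic after step
$$t_{K-1}\le q+k+p+2p(K-1)\le q+2pQ_K.\qquad∎$$

*Proof of Proposition 4.1.* The input signal is constantly $1$. The input layer is therefore locked on the $(0,2Q_K,1/\Gamma)$-box with $\xi\equiv1$. Apply Lemmas A.2 and A.3 for $\ell=0,\dots,L-1$. The output layer is then locked on a box with
$$p=(2Q_K)^{L+1}=P,\qquad q=\sum_{\ell=1}^{L}(2Q_K)^{\ell+1}\le2P.$$
Any point of this box gives the required input. ∎

## Appendix B. Construction of the Shallow Counter

In this appendix a neuron may read any earlier layer. Forwarding signals restores the layered form and multiplies the number of neurons by $O(\text{depth})$. All inputs are admissible.

We use the following result of Hesse et al. (2002). The sum and the product of $N$ integers of $N$ bits each, and division with remainder of $N$-bit integers, are computable by threshold circuits of absolutely bounded depth and size $N^{O(1)}$. We refer to these operations as *arithmetic*.

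### B.1 Memory at Bounded Depth

**Lemma B.1 (Latch).** Given signals $w$ and $y$, let $\ell(t)$ be the value of $y$ at the last step $t'\le t$ with $w(t')=1$. Put $\ell(t)=0$ if there is no such step. Then $\ell$ is computable with $O(1)$ layers and neurons.

*Proof.* The parity of $t$ is available from the `ODD/EVEN` module [HTKS, Lemma C.1]. Using gates, give a neuron the current
$$c_t=\begin{cases}1,&w(t)=0,\\ \kappa,&w(t)=1\text{ and }y(t)+t\text{ is odd},\\-1,&w(t)=1\text{ and }y(t)+t\text{ is even}.\end{cases}$$
The current $\kappa$ produces $v_t\in(0,1]$, and the current $-1$ produces $v_t=0$. The current $1$ exchanges the states $v=0$ and $v>0$, and it causes a spike exactly when $v_{t-1}>0$.

By induction, $v_t>0$ if and only if $\ell(t)+t$ is odd. If $w(t)=0$, the neuron's signal and the parity of $t$ therefore determine $\ell(t)$. If $w(t)=1$, then $\ell(t)=y(t)$. ∎

We say that this latch *stores $y$ at $w$*. A *$W$-labelling with $\Lambda$ labels* consists of $\Lambda>W$ signals, exactly one of which is active at each step, such that distinct steps at distance at most $W$ have different labels. The labels may depend on the spike times.

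**Lemma B.2 (Window).** Given a $W$-labelling with $\Lambda$ labels and a signal $y$, the signals $t\mapsto y(t-i)$ for $0\le i\le W$ are computable with $O(1)$ layers and $O(\Lambda^2)$ neurons.

*Proof.* For each label $\sigma$, let $\ell_\sigma$ store $y$ at the steps labelled $\sigma$. For $\sigma'\ne\sigma$, let $o_{\sigma\sigma'}$ store the indicator of the label $\sigma'$ at the steps labelled $\sigma$ or $\sigma'$.

Suppose $\sigma$ last occurred at step $t-i$. Then $\sum_{\sigma'}o_{\sigma\sigma'}(t)$ is the number of distinct labels on the steps $t-i+1,\dots,t$. This number equals $i$ if $i\le W$ and exceeds $W$ otherwise. If $\sigma$ has not yet occurred, then $\ell_\sigma(t)=0$. Hence, for $0\le i\le W$,
$$y(t-i)=\bigvee_\sigma\Big(\ell_\sigma(t)\wedge\mathbb 1\Big(\sum_{\sigma'\ne\sigma}o_{\sigma\sigma'}(t)=i\Big)\Big).\qquad∎$$

The next lemma produces a first, very inefficient labelling.

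**Lemma B.3 (Initial labelling).** A $W$-labelling is computable with $O(1)$ layers and $\exp(\exp(O(W)))$ neurons.

*Proof.* Put $\gamma=e^{-\lambda W}$. For each positive multiple $\theta\le W$ of $\gamma$, take a neuron with constant current $1/\theta$. We claim that, for any steps $s<t\le s+W$, one of these neurons spikes exactly once in $(s,t]$.

Let
$$M=\max_{s<u\le t}\ \sum_{j=s+1}^u\frac{a_j}{a_u}\in[1,W],$$
and choose a multiple $\theta$ of $\gamma$ in $[M-\gamma,M)$. If the corresponding neuron did not spike in $(s,t]$, then (2.1) would give $z_u\ge M/\theta>1$ at a maximizing $u$. So it spikes at least once.

After its first spike in $(s,t]$, the term $j=s+1$ is absent from (2.1). Since $a_{s+1}/a_u\ge\gamma$, we have $z_u\le(M-\gamma)/\theta\le1$ at all later steps $u\le t$. This proves the claim.

An `ODD/EVEN` module and a latch give the parity of the number of spikes that each neuron has emitted so far. By the claim, the vectors of these parities at steps $s$ and $t$ differ. The vector has at most $We^{\lambda W}$ entries, and we use one AND gate for each of its possible values. ∎

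### B.2 Measuring the Gaps

**Lemma B.4 (Gap measurement).** For $B,J\in\mathbb N$, one can compute at each step the $B$ binary digits of a number $\tilde\beta_t\in[0,1)$ with
$$\tilde\beta_t\le\beta_t\le\tilde\beta_t+2^{-B},$$
using $J+O(1)$ layers and $O(J2^{B/J})$ neurons.

*Proof.* Let $N=2^{\lceil B/J\rceil}$. The $\mathtt{CLOCK}_4$ module [HTKS, Lemma C.1] gives $t\bmod4$. We describe the construction for one residue class, whose steps we call *measuring steps*, and use four copies of it.

There are $J$ successive banks of $N-1$ neurons. Let $u_j(t)$ be the number of spikes in bank $j$ at step $t$, and put $\theta_j(t)=\sum_{j'\le j}u_{j'}(t)N^{-j'}$, with $\theta_0=0$. Neuron $i$ of bank $j$ receives the current

- $1$ at the step before a measuring step,
- $1-\theta_{j-1}(t)-iN^{-j}$ at a measuring step,
- $-1$ at the two remaining steps.

These neurons spike only at measuring steps. So $\theta_{j-1}$ vanishes at all other steps, and the prescribed current is a linear combination of earlier signals.

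At a measuring step $t\ge2$ we have $v_{t-1}=1$. The neuron therefore spikes exactly when $\beta_t>\theta_{j-1}(t)+iN^{-j}$. This also holds for $t=1$, since $\beta_1=0$. By induction on $j$,
$$\theta_j(t)\le\beta_t\le\theta_j(t)+N^{-j}.$$
The signals of bank $j$ are the indicators $\mathbb 1(u_j\ge i)$. Each binary digit of $u_j$ is an integer linear combination of them and is thus computed by one gate. Truncating $\theta_J(t)$ to $B$ digits gives $\tilde\beta_t$. ∎

### B.3 Counting with a Single Leaky Neuron

Put $W_K=\lceil3\lambda K/\delta\rceil\ge3K$ and $B_K=\lceil4\lambda K\rceil$.

**Lemma B.5 (Residues).** Let $K$ be sufficiently large. Suppose we are given a $W_K$-labelling with $\Lambda$ labels, the digits from Lemma B.4 with $B=B_K$, and a signal $y$ that never vanishes at two consecutive steps $t\ge1$. Then the binary digits of
$$\big(y(1)+\dots+y(t)\big)\bmod Q_K$$
are computable with $O(1)$ further layers and $\Lambda^{O(1)}$ neurons.

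*Proof.* Fix $p\in\{2,\dots,K\}$. We construct a neuron that spikes exactly at every $p$-th spike of $y$.

*Step 1: Currents that compensate the leak.* For $j\le t$, let $\chi(j,t)=1$ if $p-1$ divides $y(j)+\dots+y(t-1)$, and let $\chi(j,t)=0$ otherwise. Define
$$c^*_t=y(t)\sum_{j=1}^t\chi(j,t)\,\frac{a_j-a_{j-1}}{a_t}=y(t)\sum_{j=1}^t\chi(j,t)\,(1-\beta_j)\beta_{j+1}\cdots\beta_t. \tag{B.1}$$
Let $t_1<t_2<\cdots$ be the steps with $y=1$. The term $j=t$ shows that $c^*_{t_i}\ge\kappa$.

For each $j\le t_i$, exactly one index $i'$ with $\max(1,i-p+2)\le i'\le i$ satisfies $t_{i'}\ge j$ and $\chi(j,t_{i'})=1$. The increments $a_j-a_{j-1}$ therefore telescope to
$$\sum_{i'=\max(1,i-p+2)}^{i}c^*_{t_{i'}}\,a_{t_{i'}}=a_{t_i}. \tag{B.2}$$
So any $p-1$ consecutive non-zero currents bring a neuron at rest exactly to the threshold, whatever the gaps are.

*Step 2: Approximation.* Put $\mu=\kappa e^{-2\lambda K}$. Dropping the terms $j\le t-W_K$ from (B.1) changes the sum by at most $e^{-\delta W_K}\le e^{-3\lambda K}$. Replacing $\beta$ by $\tilde\beta$ in the remaining terms changes it by at most $W_K^2\,2^{-B_K}$. Since $4\ln2>2$, the total error is at most $\mu/(8K)$ for large $K$.

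At steps with $y(t)=1$, subtract from this approximation a fixed power of two in $[\mu/(8K),\mu/(4K)]$. The resulting currents $c_t$ vanish when $y(t)=0$. Otherwise they satisfy
$$0<c^*_t-\frac{\mu}{2K}\le c_t\le c^*_t. \tag{B.3}$$

Lemma B.2 supplies the last $W_K$ values of $y$ and $\tilde\beta$. Window positions $j\le0$ contribute nothing, because $\tilde\beta_1=0$. Arithmetic then gives the binary digits of $c_t$. We feed these digits into one neuron, with their place values as weights.

*Step 3: The neuron counts modulo $p$.* Suppose the neuron is at rest just before $t_{i+1}$, as it is for $i=0$. By (2.1), (B.2) and (B.3), its value $z$ lies in $(0,1]$ at the steps $t_{i+1},\dots,t_{i+p-1}$. At the steps in between, the potential only decays. Since $t_{i+p}-t_{i+1}\le2K$,
$$z_{t_{i+p}}\ge1+c^*_{t_{i+1}}\frac{a_{t_{i+1}}}{a_{t_{i+p}}}-\frac{p\mu}{2K}\ge1+\mu-\frac\mu2>1.$$
Hence the neuron spikes exactly at $t_p,t_{2p},\dots$

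*Step 4: Reading the residue.* The residue of $y(1)+\dots+y(t)$ modulo $p$ is the number of spikes of $y$ after the last spike of this neuron, or after step $0$ if it has not yet spiked. That step lies at most $2p\le W_K$ steps in the past. Lemma B.2 and arithmetic therefore give the residue.

Carry this out for all $p\in\{2,\dots,K\}$ in parallel. By the Chinese remainder theorem, the residue modulo $Q_K$ is a fixed integer combination of the residues modulo the maximal prime powers up to $K$, reduced modulo $Q_K$. By (1.1), this is arithmetic on numbers with $O(K)$ bits. Since $\Lambda>W_K>K$, the total size is $\Lambda^{O(1)}$. ∎

### B.4 Assembling the Counter

*Proof of Proposition 4.2.*

*Step 1: Measurement.* Apply Lemma B.4 with $B=B_K$. This takes $J+O(1)$ layers and $O(J2^{4\lambda K/J})$ neurons. All later modules share these digits, truncated where fewer are needed.

*Step 2: An efficient labelling.* Put $K'=\lceil\log(W_K+1)\rceil$ and $K''=\lceil\log(W_{K'}+1)\rceil$. For large $K$ we have $7\le K''\le K'\le K$, and Lemma B.5 applies to all three values.

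Since $W_{K''}=O(\log\log K)$, Lemma B.3 gives a $W_{K''}$-labelling with $\exp((\log K)^{O(1)})$ neurons. Lemma B.5 with $y\equiv1$ then computes $t\bmod Q_{K''}$. By (1.1), $Q_{K''}>W_{K'}$, so decoding this residue by AND gates gives a $W_{K'}$-labelling.

A second application of Lemma B.5 computes $t\bmod Q_{K'}$. This gives a $W_K$-labelling with $Q_{K'}=K^{O(1)}$ labels. The whole step uses $O(1)$ layers and $\exp((\log K)^{O(1)})$ neurons.

*Step 3: Successive digits.* We compute the base-$Q$ digits $u_i=\lfloor t/Q^i\rfloor\bmod Q$ for $0\le i<J$. As $Q$ divides $Q_K$, Lemma B.5 and arithmetic give counts modulo $Q$. Taking $y\equiv1$ gives $u_0$.

Once $u_0,\dots,u_{i-1}$ are known, one gate computes the signal $y_i(t)=\mathbb 1(Q^i\nmid t)$. This signal never vanishes at two consecutive steps, and
$$y_i(1)+\dots+y_i(t)=t-\lfloor t/Q^i\rfloor\equiv u_0-u_i\pmod Q.$$
Lemma B.5 and one subtraction modulo $Q$ thus give $u_i$. Each digit costs $O(1)$ layers and $K^{O(1)}$ neurons.

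*Step 4: Output.* Arithmetic converts $\sum_{i<J}u_iQ^i$ to binary with $O(1)$ layers and $(JK)^{O(1)}$ neurons. The flag is a latch that stores the constant $1$ at the steps where all digits vanish.

The total depth is at most $C_0J$ for an absolute constant $C_0$. Restoring the layered form costs a further factor $O(J)$ in size, which gives the stated bound. ∎

## References

Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th edition. Wiley.

Beame, P., Cook, S. A. and Hoover, H. J. (1986). Log depth circuits for division and related problems. *SIAM Journal on Computing* 15.

Chrobak, M. (1986). Finite automata and unary languages. *Theoretical Computer Science* 47.

Cole, R. and Vishkin, U. (1986). Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70.

Dold, D. and Petersen, P. C. (2026). Equivalence of approximation by networks of single- and multi-spike neurons. arXiv:2603.13478.

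Hanson, D. (1972). On the product of the primes. *Canadian Mathematical Bulletin* 15.

Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. *Proceedings of STOC*.

Hesse, W., Allender, E. and Barrington, D. A. M. (2002). Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences* 65.

Hitron, Y. and Parter, M. (2019). Counting to ten with two fingers: Compressed counting with spiking neurons. arXiv:1902.10369.

[HTKS] Hundrieser, S., Tuchel, P., Kong, I. and Schmidt-Hieber, J. (2025). On the universal representation property of spiking neural networks. arXiv:2512.16872.

Knorozova, N. A. and Ronca, A. (2023). On the expressivity of recurrent neural cascades. arXiv:2312.09048.

Nair, M. (1982). On Chebyshev-type inequalities for primes. *American Mathematical Monthly* 89.

Nowak, F., Cotterell, R. and Boumasmoud, R. (2026). An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.

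Radzik, T. (1992). Newton's method for fractional combinatorial optimization. *Proceedings of FOCS*.

Wang, M. B. and Lynch, N. (2019). Integrating temporal information to spatial information in a neural circuit. arXiv:1903.01217.
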